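# Proof Schemata with Naming, Cut-Elimination and the Limits of Schematic CERES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proof schema describes an infinite sequence of first-order proofs by recursion. If its cuts are quantifier-free, it yields a Herbrand system, a finite description of the Herbrand sequents of these proofs. We study whether quantified cuts can always be removed. We extend proof schemata based on point transition systems by primitive recursive definitions, indexed variables, and a rule that names a term by a fresh variable. For these schemata and skolemized prenex end-sequents we prove two theorems. First, every schema that terminates by the lexicographic ordering can be transformed effectively into such a schema with quantifier-free cuts. These schemata prove exactly the sequents whose instances are provable, verifiably in primitive recursive arithmetic. Second, with arbitrary well-founded orderings, every computable sequence of Herbrand sequents over a finite signature is given by a Herbrand system. Finally, we exhibit a one-parameter schema whose quantified cuts cannot be removed in this formalism without naming indexed variables. The same example shows that schematic CERES, with equality-free resolution and primitive recursive terms, is incomplete whatever recursion is allowed for the refutations.

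## 1 Introduction

A proof that uses lemmas may establish that an object exists without ever displaying it. In first-order logic the candidates can always be recovered. Cut-elimination removes the lemmas, and Herbrand's theorem turns the result into a finite valid collection of instances, a Herbrand sequent. For a proof by induction there is in general no such finite collection. One can, however, fix the value of the induction parameter and obtain one first-order proof for each value. Recursive descriptions of such sequences of proofs are called *proof schemata*, and recursive descriptions of their instances are called *Herbrand systems*.

A Herbrand system can be read off from a schema whose cuts are quantifier-free. The basic problem is therefore to remove quantified cuts in such a way that the result is again a schema. The established method is schematic CERES [10, 15], which builds on cut-elimination by resolution [2]. It extracts a characteristic formula from the cuts and asks for a schematic resolution refutation of it. Whether this method is complete is asked explicitly by Condoluci [8].

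The known obstacles concern the recursion by which refutations are defined. Cerna and Leitsch [5] found a refutation for the infinitary pigeonhole principle that did not fit the original format, and Cerna [4] generalized the format. Condoluci showed that primitive recursive refutation schemata are insufficient in a propositional setting, and overcame this with a modified notion of refutation. Cerna, Leitsch and Lolić [6] introduced recursion along *point transition systems*, and Leitsch and Lolić [12] extracted Herbrand systems from refutation schemata. We know of no general elimination theorem for first-order schemata, and of no obstacle to schematic CERES that is independent of the recursion.

Our starting point is the paper of Leitsch, Lolić and Mahler [14]. They use point transition systems to define **LK**-schemata, compute Herbrand systems when the cuts are quantifier-free, and translate a class of cyclic proofs [3] into schemata. For quantified cuts they refer to schematic CERES. They leave open the treatment of more general cyclic proofs. They also ask whether the Herbrand structures that Afshari, Enqvist and Leigh [1] extract from cyclic proofs can always be recovered through proof schemata.

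We add to the schemata of [14] the primitive recursive definitions and indexed variables used in [6, 12], and one rule, *naming*. This rule discharges a hypothesis $V=u$ in which $V$ is a fresh variable. When a schema is evaluated, the rule becomes the substitution of $u$ for $V$. For skolemized prenex end-sequents we obtain the following results.

1. **Cut-elimination** (Theorem 5.1). The schemata that terminate by the lexicographic ordering form a decidable class, and quantified cuts can be eliminated within this class. Its strength is described exactly by primitive recursive arithmetic (PRA).
2. **Completeness** (Theorem 5.2). With arbitrary well-founded orderings, as in [14], Herbrand systems describe exactly the computable sequences of Herbrand sequents over a finite signature. This covers all cyclic proofs whose end-sequent contains inductive predicates only positively, apart from the hypothesis that the parameters are natural numbers (Corollary 5.3).
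3. **Incompleteness of schematic CERES** (Theorem 6.7). Both results fail if indexed variables cannot be named. Moreover, the characteristic formula of a simple schema has no equality-free schematic refutation with primitive recursive terms. The obstacle lies in the terms, so no stronger recursion for refutations can remove it.

Several ideas are borrowed. Naming is a version for terms of Tseitin's extension rule [19]. Proving a reflection principle once and then instantiating it goes back to Cook [9]. Our exhaustive case distinction is related to Condoluci's generic refutation, and the search in the completeness proof resembles Shoenfield's recursive $\omega$-rule [18]. Simulations of arithmetic by other kinds of schemata appear in [7, 13]. The negative results use the register lower bound of Paterson and Hewitt [17].

In Section 2 we define the schemata, and in Section 3 we show that they can carry out primitive recursive reasoning. Section 4 contains the main construction, a single schema that verifies any coded Herbrand sequent of a given end-sequent. In Section 5 we derive cut-elimination and completeness, and in Section 6 we present the counterexample.

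## 2 Proof Schemata

We use the calculus **LK** with multiset sequents, as in [14]. If $\Sigma$ is a sequent, then $A,\Sigma$ is the result of adding $A$ to its antecedent.

### 2.1 Terms and Formulas

*Parameters* are variables for natural numbers. They never serve as eigenvariables. $T_0$ is the set of terms built from parameters, $0$, the successor $s$ and the predecessor $p$.

**Definition 2.1 (terms and formulas).**

- *Numeric terms* are built like the terms of $T_0$, using also symbols for primitive recursive functions. Such a symbol $g$ has defining equations
$$g(\vec k,0)=b(\vec k),\qquad g(\vec k,s(j))=h(\vec k,j,g(\vec k,j)),$$
where $b,h$ are numeric terms in earlier symbols.
- *Terms* are built from numeric terms, ordinary variables and *variable expressions* $X(t)$, with $t$ numeric. They are formed with ordinary function symbols, including $s$ and $p$, and with *defined term symbols*. The latter have individual places and numeric places, separated by a semicolon, and defining equations
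$$\hat f(\vec x;\vec k,0)=b(\vec x;\vec k),\qquad \hat f(\vec x;\vec k,s(j))=h(\vec x,z;\vec k,j)\{z\leftarrow \hat f(\vec x;\vec k,j)\}.$$
Here $b,h$ are terms in earlier symbols without variable expressions. Numeric places accept only numeric terms.
- *Formulas* are built as usual from ordinary predicate symbols, including $=,<,>,\le,\ge$, and *defined predicate symbols*. The latter are introduced like defined term symbols, with quantifier-free formulas $b,h$. If $A$ is quantifier-free and $t$ is numeric, the *iterated conjunction* $\bigwedge_{k<t}A$ is also a quantifier-free formula. It binds $k$ and is not used inside definitions.

A *parameter assignment* $\sigma$ maps parameters to numerals. To evaluate an expression under $\sigma$, compute its numeric terms and unfold its defined symbols and iterated conjunctions. The expression $X(t)$ becomes the variable $X_\alpha$, where $\alpha$ is the value of $t$, and the empty conjunction becomes $0=0$. As in [14], a ground term of $T_0$ is identified with its numeral.

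The *diagram* consists of the true literals about numerals in $p,=,<,>,\le,\ge$. An evaluated sequent is *valid* if it holds in all structures with equality that satisfy the diagram. These structures may have elements other than numerals. An **LK**-*proof* may use identity axioms, equality axioms and the diagram as initial sequents.

**Definition 2.2 (Herbrand set).** A sequent $S$ is *skolemized prenex* if its antecedent formulas are universal and its succedent formulas are existential. We also require that it has no free ordinary variables, variable expressions or iterated conjunctions. We write $n$ for its tuple of parameters and $S_\alpha$ for its evaluation at $n=\alpha$.

A *Herbrand set* for $S_\alpha$ assigns to each formula a finite set of tuples of ground terms, such that replacing the formulas by the corresponding instances of their matrices gives a valid sequent. This sequent is the *Herbrand sequent*.

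Iterated conjunctions and disjunctions in an end-sequent can be written with defined predicate symbols, and free variables can be treated as constants. By Herbrand's theorem, $S_\alpha$ is valid if and only if it has a Herbrand set.

### 2.2 LK-Schemata with Naming

A *condition* is a Boolean combination of comparisons between terms of the forms $s^\alpha(k)$ and $s^\alpha(0)$. A *partition* is a finite set of conditions of which exactly one holds under each assignment.

**Definition 2.3 (axioms and naming).** The *axioms under a condition* $C$ are the following, where $A$ is quantifier-free.

- (A1) The sequents $A\vdash A$ and $\vdash u=u$, and the sequents $u=u',A\{x\leftarrow u\}\vdash A\{x\leftarrow u'\}$. If $u,u'$ are numeric, $x$ may be a parameter.
- (A2) All instances of the defining equations and equivalences, and
$$\vdash\textstyle\bigwedge_{k<0}A,\qquad \vdash\bigwedge_{k<s(t)}A\leftrightarrow\big((\bigwedge_{k<t}A)\wedge A\{k\leftarrow t\}\big).$$
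- (A3) All sequents of comparisons between terms of $T_0$ that follow from $C$ in the natural numbers.

The *naming rule* is
$$\frac{V=u,\ \Gamma\vdash\Delta}{\Gamma\vdash\Delta}.$$
It may be applied in two cases:

- $V$ is an ordinary variable that does not occur in $u,\Gamma,\Delta$.
- $V$ is $X(s(i))$ for a free parameter $i$. Every index of $X$ in $u,\Gamma,\Delta$ must then be $i$ or $\min(i,t)$, or else $k$, $s(k)$ or $\min(k,t)$ with $k$ bound by $\bigwedge_{k<i}$.

In the second case all these indices have value at most $i$. So in both cases $V$ evaluates to a variable that occurs nowhere else in the premise.

**Definition 2.4 (proof schema).** A *semi-schema* is a finite set of proof symbols, one of which is the main symbol. Each symbol $\rho$ has a tuple of parameters $\vec k$, a sequent $\mathrm{Seq}(\rho)$, and a definition
$$\rho(\vec k):=\{C_1:\xi_1,\dots,C_r:\xi_r\}$$
over these parameters. The $C_i$ form a partition, and $\xi_i$ derives $\mathrm{Seq}(\rho)$ by the rules of **LK** and naming. Each leaf of $\xi_i$ is an axiom under $C_i$ or a *call* $\rho'(\vec t\,)$, with $\vec t$ in $T_0$. A call carries the corresponding instance of $\mathrm{Seq}(\rho')$.

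A semi-schema is a *proof schema* if there is a well-founded ordering of tuples of numbers such that every call on a cycle of the call graph decreases the tuple of arguments, whenever its condition holds. The schema is *lexicographic* if this ordering can be taken to be the lexicographic one, with shorter tuples padded by zeros.

The calls and their conditions form a point transition system, and our requirement is that it is canonic in the sense of [14]. The schemata of [14] are essentially those without defined symbols, variable expressions, iterated conjunctions and naming. There every parameter of $\rho$ must occur in $\mathrm{Seq}(\rho)$, which can be arranged by adding $k=k$.

Being a lexicographic proof schema is decidable. The partition property, (A3) and lexicographic descent are statements of Presburger arithmetic, and all other requirements are syntactic.

To evaluate a schema under $\sigma$, unfold the calls and evaluate all expressions. Every axiom becomes a valid quantifier-free sequent, which we replace by an **LK**-proof with quantifier-free cuts. Then remove the naming inferences, topmost first. For each of them, rename eigenvariables if necessary, substitute $u$ for $V$ in the proof of the premise, and cut with $\vdash u=u$. The result is an ordinary **LK**-proof. Its cuts are quantifier-free if those of the schema are.

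**Example 2.5.** Let $E(i)=\bigwedge_{k<i}X(s(k))=f(X(k))$, and let $\Sigma$ not contain $X$. From $E(s(i)),\Sigma$ we obtain $X(s(i))=f(X(i)),E(i),\Sigma$ by (A2), and then $E(i),\Sigma$ by naming. If this step is repeated for $i=\alpha-1,\dots,0$, evaluation replaces $X_\alpha$ by $f^\alpha(X_0)$.

A semi-schema is *terminating* if no chain of calls, starting from any symbol and any values, is infinite. It is *ranked* if each symbol has a *rank*, a tuple of its parameters and numerals, such that every call decreases the rank lexicographically under its condition. If one group of symbols calls a second group and is not called back, we combine their ranks by prefixing $1$ and $0$.

**Lemma 2.6.** A ranked semi-schema can be turned into a lexicographic proof schema, and a terminating semi-schema into a proof schema. This adds only atomic cuts and preserves the end-sequent and the quantifier instances of the evaluated proofs.

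*Proof.* In the ranked case, pad the ranks to a common length. Give each symbol new leading parameters $\vec r$, and add to its antecedent the equations stating that $\vec r$ is its rank. Under a condition stating that one of these equations fails, the sequent follows from (A3) by weakening. Otherwise use the old definition. In each call, supply the rank of the called symbol and cut away the resulting equations $t=t$. Now every call decreases the tuple of arguments. A new main symbol calls the old one in the same way.

In the terminating case, number the symbols and proceed in the same way, with the number of a symbol in place of its rank. A tuple from which a call is made now determines its symbol. The transitive closure of the call relation is the required ordering. ∎

### 2.3 Herbrand Systems

Consider a schema with quantifier-free cuts and a skolemized prenex end-sequent $S$. Its *Herbrand system* is defined as in [14], by the same recursion as the schema. Under $C_i$ one collects the instances introduced in $\xi_i$ and those supplied by its calls. We add one clause: instances collected above a naming inference are composed with $\{V\leftarrow u\}$. Unifiers play the same role in [12].

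The *value* of the Herbrand system at $\alpha$ thus consists of the instances of the formulas of $S_\alpha$ in the evaluated proof, with any remaining variables replaced by $0$. By the midsequent theorem, it is a Herbrand set for $S_\alpha$.

## 3 Arithmetic in Proof Schemata

Call a sequent *derivable* if it is the end-sequent of a ranked semi-schema with quantifier-free cuts. Derivable sequents are closed under naming and under the rules of **LK** with quantifier-free cuts.

Calls and conditions may contain only terms of $T_0$. We first show that they can nevertheless compute the value of any numeric term.

**Lemma 3.1.** Let $t$ be a numeric term and $\Sigma$ a sequent, both with parameters among $\vec k$. Let $v$ be a new parameter, and let $\kappa(\vec k,v)$ be a proof symbol with sequent $t=v,\Sigma$ whose definition is left open. Then there is a set of definitions, an *evaluator* for $t$ with *exit* $\kappa$, that has the following properties.

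1. It has an *entry* symbol $\varepsilon(\vec k)$ with sequent $\Sigma$. It uses only quantifier-free cuts, and no quantifier or naming inferences.
2. It is ranked if calls of $\kappa$ are disregarded. The parameters $\vec k$ are passed on unchanged along every chain of calls leading to $\kappa$.
3. The evaluation of $\varepsilon$ under $\sigma$ calls $\kappa$ exactly once, with $v$ equal to the value of $t$.

*Proof.* The equations $0+j=j$ and $s(i)+j=i+s(j)$ are derivable by the usual inductions, with the recursive call $j\leftarrow p(j)$ and rank $(j)$. We now argue by induction on the latest defined symbol in $t$, with a side induction on the number of occurrences of symbols other than parameters.

If $t\in T_0$, call $\kappa(\vec k,t)$ and cut with $\vdash t=t$.

Suppose that $t=g(t_1,\dots,t_a)$, where $g$ may be $s$ or $p$, and that some $t_i$ is not a parameter. Connect evaluators for $t_1,\dots,t_a$ and $g(v_1,\dots,v_a)$ in series. The last exit has the hypotheses $t_i=v_i$ and $g(\vec v)=v$. These imply $t=v$, so it can call $\kappa$.

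Finally, let $t=g(\vec l,m)$ with parameters $\vec l,m$, where $g$ is defined from $b$ and $h$. Introduce a symbol $\lambda(\vec k,i,j,w)$ with sequent
$$i+j=m,\quad g(\vec l,i)=w,\quad \Sigma .$$
The entry is that of an evaluator for $b(\vec l\,)$, whose exit, with value $w$, calls $\lambda(\vec k,0,m,w)$. We define $\lambda$ by two cases.

- Under $j=0$ the hypotheses imply $t=w$, and $\lambda$ calls $\kappa(\vec k,w)$.
- Under $j>0$ we have the axiom $\vdash s(p(j))=j$. So $\lambda$ can call, with $p(j)$ in place of $j$, the entry of an evaluator for $h(\vec l,i,w)$ over the sequent $i+s(j)=m,\ g(\vec l,i)=w,\ \Sigma$. At the exit of this evaluator, with value $w'$, the hypotheses imply $s(i)+j=m$ and $g(\vec l,s(i))=w'$. The exit therefore calls $\lambda(\vec k,s(i),j,w')$.

Give $\lambda$ the rank $(j,0)$ and this exit the rank $(j,1)$. Prefix $(j,2)$ to the ranks of the symbols of the inner evaluator that lead to the exit. Then every call in the loop decreases the rank. Started from the entry, the loop computes $g(\vec l,0),\dots,g(\vec l,m)$ in turn, which gives property 3. ∎

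**Lemma 3.2.** Let $j,\vec l$ be parameters that do not occur in the quantified formulas of $\Sigma$, and let $\vec t$ range over tuples of numeric terms.

- (Sub) If $\Sigma(\vec l\,)$ is derivable, so is $\Sigma(\vec t\,)$.
- (Rec) Suppose that $\Sigma(0,\vec l\,)$ is derivable. Suppose also that $\Sigma(s(j),\vec l\,)$ follows from derivable sequents and sequents $\Sigma(j,\vec t\,)$ by naming and **LK** with quantifier-free cuts. Then $\Sigma(j,\vec l\,)$ is derivable.

In the evaluated proofs, the premises are used exactly at the values of the indicated terms.

*Proof.* For (Sub), use evaluators to introduce hypotheses $\vec t=\vec v$. Then call the schema for $\Sigma(\vec v)$ and apply (A1).

For (Rec), take symbols $\rho$ and $\rho^+$ with sequents $\Sigma(j,\vec l\,)$ and $\Sigma(s(j),\vec l\,)$. Under $j=0$, the symbol $\rho$ uses the base case. Under $j>0$, it calls $\rho^+$ with $p(j)$ in place of $j$. In both cases (A1) and (A3) adjust the sequent. Define $\rho^+$ by the given derivation, obtaining each leaf $\Sigma(j,\vec t\,)$ from $\rho$ as in (Sub). The ranks are $(j,0)$ for $\rho$ and $(j,2)$ for $\rho^+$, and the symbols between them receive the prefix $(j,1)$. ∎

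We take PRA in its quantifier-free formulation, with parameters as variables. It consists of propositional logic with equality, the defining equations, $s(k)\ne0$, substitution and the induction rule.

**Proposition 3.3.** Every theorem of PRA is derivable. Moreover, for quantifier-free $\Gamma$ and $A$ and a new parameter $l$:

- (Elim) The sequent $l<m,\ \bigwedge_{k<m}A(k)\vdash A(l)$ is derivable.
- (Intro) If $l<m,\Gamma\vdash A(l)$ is derivable, so is $\Gamma\vdash\bigwedge_{k<m}A(k)$.

*Proof.* The axioms of PRA follow from (A1)–(A3). Substitution is (Sub), and induction is a case of (Rec). The recursion equivalences for the predicate $<$ follow from (A3). By induction, $<$ is therefore equivalent to its definition in PRA, and by (A3) so are the other comparisons.

(Elim) follows by (Rec) on $m$, using $l<0\vdash$ and $l<s(m)\vdash l<m,\,l=m$. For (Intro), derive $j\le m,\Gamma\vdash\bigwedge_{k<j}A(k)$ by (Rec) on $j$, and substitute $m$ for $j$. ∎

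## 4 From Herbrand Sequents to Proof Schemata

Fix a skolemized prenex sequent $S$. We construct a primitive recursive predicate $\mathrm{Cert}(d,m,n)$, which certifies that $d$ codes a Herbrand set, and we derive $\mathrm{Cert}(d,m,n),S$.

The difficulty is to pass from codes to the terms they denote. No schematic term can do this in general, as Section 6 will show. Instead we name all terms with code at most $m$, one function symbol at a time.

For readability let $S$ be $\forall\vec x\,F(\vec x,n)\vdash$. In the general case $d$ contains one list for each formula of $S$, the matrices of the succedent are negated, and everything we do for $F$ is done for each matrix.

### 4.1 Step 1: Coding

Let $\mathcal L$ be a finite signature containing $s,p,=,<,>,\le,\ge$ and the ordinary symbols, defined term symbols and defined predicate symbols of $F$. We close $\mathcal L$ under the symbols of these kinds that occur in definitions. It may contain further ordinary function symbols. We also add a function symbol $[\cdot]$ with a single numeric place.

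A term or formula is read as an $\mathcal L$-*expression* by putting brackets around each maximal numeric subterm in an individual place. Conversely, an $\mathcal L$-expression is read in the calculus by erasing the brackets. An $\mathcal L$-expression is *closed* if it has no variables and has numerals in its numeric places. A *closed instance* is formed by substituting closed terms for the variables and evaluating the numeric places, without unfolding defined term or predicate symbols.

The *patterns* are the following finitely many quantifier-free $\mathcal L$-formulas $G(\vec x;\vec k)$.

- (P1) Reflexivity, symmetry and transitivity of equality, and congruence in the individual places of each symbol.
- (P2) The defining equations and equivalences of the defined symbols of $\mathcal L$.
- (P3) $s([k])=[s(k)]$ and $p([k])=[p(k)]$.
- (P4) The comparisons and negated comparisons of the pairs $([k],[k])$, $([k],[s(k+l)])$ and $([s(k+l)],[k])$ that are true in the natural numbers.

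For every pattern $G$, the sequent $\vdash G(X(\vec i\,);\vec k)$ is derivable, where $X(\vec i\,)$ abbreviates $X(i_1),X(i_2),\dots$. For (P1)–(P3) this follows from (A1) and (A2), and for (P4) from Proposition 3.3.

**Lemma 4.1.** Let $H$ be a Herbrand set for $S_\alpha$ over $\mathcal L$. Then the closed formulas $F(\vec u,\alpha)$ with $\vec u\in H$, together with finitely many closed instances of patterns, are propositionally unsatisfiable.

*Proof.* Otherwise, by compactness, some valuation satisfies these formulas and all closed instances of patterns. By (P1), the closed terms modulo equality form a structure, in which we interpret $0$ as $[0]$. By (P3) and (P4) it satisfies the diagram. By (P2), every closed expression has the same value as its unfolding. So this structure falsifies the Herbrand sequent, a contradiction. ∎

For each function or predicate symbol $f$ of $\mathcal L$, let $f^\#(\vec j,\vec k)$ be a standard sequence code of $(f,\vec j,\vec k)$. Here $\vec j$ corresponds to the individual places and $\vec k$ to the numeric places. PRA proves that this code is positive and exceeds each $j_e$, and that functions $\mathrm{hd},\mathrm{arg}_1,\mathrm{arg}_2,\dots$ recover its components.

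For each $\mathcal L$-term or atom $E(\vec x;\vec k)$ we define a numeric term $E^\#(\vec i,\vec k)$ by
$$x_e^\#=i_e,\qquad f(u_1,\dots,u_a;\vec t\,)^\#=f^\#(u_1^\#,\dots,u_a^\#,\vec t\,).$$
It computes the code of a closed instance of $E$ from $\vec k$ and the codes $\vec i$ of the substituted terms.

### 4.2 Step 2: Naming the Terms

For a function symbol $f$ of $\mathcal L$ with $a$ individual and $b$ numeric places, put
$$\tau_f(k)=f\big(X(\min(k,t_1)),\dots,X(\min(k,t_a));\ t_{a+1},\dots,t_{a+b}\big),\qquad t_e=\mathrm{arg}_e(s(k)).$$
Define a term symbol by $\mathrm{sel}(x,y;0)=x$ and $\mathrm{sel}(x,y;s(j))=y$. By nesting $\mathrm{sel}$ finitely often, we obtain a term $\tau(k)$ such that
$$\mathrm{hd}(s(k))=\ulcorner f\urcorner\ \vdash\ \tau(k)=\tau_f(k)$$
is derivable for every $f$. Let
$$\mathrm{Def}(m)=\bigwedge_{k<m}X(s(k))=\tau(k).$$

**Lemma 4.2.** For every $\mathcal L$-term $u(\vec x;\vec k)$, the following sequent is derivable:
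$$\mathrm{Def}(m),\ u^\#\le m\ \vdash\ X(u^\#)=u(X(\vec i\,);\vec k).$$

*Proof.* We use induction on $u$. For a variable this is reflexivity. Let $u=f(u_1,\dots,u_a;\vec t\,)$ and $q=p(u^\#)$. From $u^\#\le m$, PRA derives $s(q)=u^\#$, $q<m$ and $u_e^\#\le q$. So (Elim) and the decoding equations give
$$X(u^\#)=\tau(q)=f(X(u_1^\#),\dots,X(u_a^\#);\vec t\,).$$
Now apply the induction hypothesis and (A1). ∎

**Lemma 4.3.** Suppose that $\Sigma$ does not contain $X$ and that $\mathrm{Def}(m),\Sigma$ is derivable. Then $\Sigma$ is derivable. The evaluated proof uses the premise once. In it, every $X_\beta$ such that $\beta\le m$ codes a ground term is replaced by that term.

*Proof.* Let $\Sigma'(j,i)$ be the sequent $i+j=m,\ \mathrm{Def}(i),\ \Sigma$. The sequent $\Sigma'(0,i)$ follows from the premise by (A1). From $\Sigma'(j,s(i))$, by (A2) and PRA, we obtain
$$X(s(i))=\tau(i),\quad i+s(j)=m,\quad \mathrm{Def}(i),\quad \Sigma .$$
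The indices of $X$ in $\tau(i)$ and $\mathrm{Def}(i)$ have the forms allowed by Definition 2.3, so naming gives $\Sigma'(s(j),i)$. By (Rec) and (Sub), $\Sigma'(m,0)$ is derivable, and hence so is $\Sigma$.

The evaluation substitutes for $X_m,\dots,X_1$ in this order. If $\beta$ codes a numeral, $X_\beta$ is replaced by that numeral. If $\beta$ codes $f(u_1,\dots,u_a)$, it is replaced by $f(X_{\beta_1},\dots,X_{\beta_a})$, where $\beta_e<\beta$ is the code of $u_e$. The last claim follows by induction on $\beta$. ∎

### 4.3 Step 3: Recording the Truth Values

Let $R$ range over the predicate symbols of $\mathcal L$, with $a$ individual and $b$ numeric places, and put
$$T(q)=\bigvee_R\Big(\mathrm{hd}(q)=\ulcorner R\urcorner\wedge R\big(X(\mathrm{arg}_1q),\dots,X(\mathrm{arg}_aq);\ \mathrm{arg}_{a+1}q,\dots,\mathrm{arg}_{a+b}q\big)\Big).$$
Write $q\in c$ for the primitive recursive statement that bit $q$ of $c$ is $1$, and let
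$$\mathrm{Val}(c,m)=\bigwedge_{q<m}\big(T(q)\leftrightarrow q\in c\big).$$
By Lemma 4.2 and (Elim), for every $\mathcal L$-atom $A$ we can derive
$$\mathrm{Def}(m),\ \mathrm{Val}(c,m),\ A^\#<m\ \vdash\ A(X(\vec i\,);\vec k)\leftrightarrow A^\#\in c.\tag{1}$$

**Lemma 4.4.** Suppose that $c$ does not occur in $\Sigma$ and that $c<2^m,\ \mathrm{Val}(c,m),\ \Sigma$ is derivable. Then $\Sigma$ is derivable.

*Proof.* For $c<2^i$, PRA proves that $c$ and $c+2^i$ are below $2^{s(i)}$ and agree on all bits below $i$. It also proves $i\notin c$ and $i\in c+2^i$. Hence (Elim), (Intro) and (A2) give
$$c<2^i,\ \mathrm{Val}(c,i)\ \vdash\ T(i),\ \mathrm{Val}(c,s(i)),$$
$$c<2^i,\ \mathrm{Val}(c,i),\ T(i)\ \vdash\ \mathrm{Val}(c+2^i,s(i)).$$
Let $\Sigma'(j,i,c)$ be the sequent $i+j=m,\ c<2^i,\ \mathrm{Val}(c,i),\ \Sigma$. For $j=0$ it follows from the premise. By the two sequents above and a cut on $T(i)$, the sequent $\Sigma'(s(j),i,c)$ follows from $\Sigma'(j,s(i),c)$ and $\Sigma'(j,s(i),c+2^i)$. So (Rec) applies, and $\Sigma'(m,0,0)$ yields $\Sigma$. ∎

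### 4.4 Step 4: Checking a Certificate

Let $G$ be $F$ or a pattern, and obtain $G^c$ from it by replacing every atom $A$ by $A^\#\in c$. Define the PRA formula
$$\mathrm{False}_G(c,m,\vec i,\vec k)\;=\;\neg G^c\ \wedge\bigwedge_{A\text{ atom of }G}A^\#<m .$$
By (1) and propositional reasoning we can derive
$$\mathrm{Def}(m),\ \mathrm{Val}(c,m),\ \mathrm{False}_G(c,m,\vec i,\vec k),\ G(X(\vec i\,);\vec k)\ \vdash .\tag{2}$$

Read a number $d$ as a list $d_0,\dots,d_{|d|-1}$ of tuples of numbers, all at most $d$.

**Definition 4.5 (certificate).** $\mathrm{Cert}(d,m,n)$ states that $d\le m$ and that every $c<2^m$ satisfies one of the following:

- $\mathrm{False}_F(c,m,d_e,n)$ for some $e<|d|$;
- $\mathrm{False}_G(c,m,\vec i,\vec k)$ for some pattern $G$ and some $\vec i,\vec k<m$.

All quantifiers are bounded, so $\mathrm{Cert}$ is a formula of PRA.

**Lemma 4.6.** If $d$ lists the codes of a Herbrand set for $S_\alpha$ over $\mathcal L$, then $\mathrm{Cert}(d,m,\alpha)$ holds for all sufficiently large $m$.

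*Proof.* Take the finite unsatisfiable set of Lemma 4.1. Let $m$ exceed $d$ and all codes and parameter values involved in this set. Every $c$ defines a valuation, in which a closed atom is true if and only if its code belongs to $c$. This valuation falsifies a member of the set. ∎

### 4.5 Step 5: Assembling the Schema

**Theorem 4.7.** The sequent $\mathrm{Cert}(d,m,n),S$ is derivable. The schema can be chosen so that, whenever $d\le m$ and $d$ lists codes of tuples of ground terms, the value of its Herbrand system consists of exactly these tuples.

*Proof.* Let $\mathrm{Her}(j)=\bigwedge_{e<j}F(X(d_e),n)$. Bounded search provides numeric terms $e^*,\vec i_G,\vec k_G$ in $c,d,m,n$ for which PRA proves
$$\mathrm{Cert}(d,m,n)\wedge c<2^m\ \to\ \big(e^*<|d|\wedge\mathrm{False}_F(c,m,d_{e^*},n)\big)\vee\bigvee_G\mathrm{False}_G(c,m,\vec i_G,\vec k_G).$$
Substitute these terms into (2). For a pattern, the last hypothesis of (2) is derivable. For $F$, it follows from $\mathrm{Her}(|d|)$ and $e^*<|d|$ by (Elim). Thus we obtain
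$$c<2^m,\ \mathrm{Val}(c,m),\ \mathrm{Cert}(d,m,n),\ \mathrm{Def}(m),\ \mathrm{Her}(|d|)\ \vdash ,$$
and Lemma 4.4 gives
$$\mathrm{Cert}(d,m,n),\ \mathrm{Def}(m),\ \mathrm{Her}(|d|)\ \vdash .\tag{3}$$
No quantifier inference has been used so far.

Next derive $\forall\vec x\,F\vdash\mathrm{Her}(j)$ by (Rec), using the single instance $\vec x\leftarrow X(d_j)$ in the step. Substitute $|d|$ for $j$ and cut with (3). The result is $\mathrm{Def}(m),\mathrm{Cert}(d,m,n),S$, and Lemma 4.3 removes $\mathrm{Def}(m)$.

The instances in the evaluated proof are the tuples $X(d_e)$ for $e<|d|$. By Lemma 4.3, naming replaces them by the terms listed in $d$. ∎

## 5 Cut-Elimination and Completeness

### 5.1 Elimination of Quantified Cuts

We use two classical facts about $\mathrm I\Sigma_1$, arithmetic with $\Sigma_1$-induction. First, it proves the cut-elimination theorem and Herbrand's theorem for first-order logic [11, Chapter V, Section 5]. Second, if it proves $\forall n\exists z\,R(z,n)$ with $R$ primitive recursive, then PRA proves $R(h(n),n)$ for some primitive recursive $h$ (Parsons' theorem [16]).

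**Theorem 5.1 (cut-elimination).** For a skolemized prenex sequent $S$, and proof schemata as in Definition 2.4, the following are equivalent.

1. $S$ has a lexicographic proof schema, with arbitrary cuts.
2. For some primitive recursive $h$, PRA proves that $h(n)$ codes an **LK**-proof of $S_n$.
3. $S$ has a lexicographic proof schema with quantifier-free cuts.

A schema as in 3, and hence a Herbrand system, can be computed from a schema as in 1.

*Proof.* *1 implies 2.* There is a constant $e$ such that no call increases the largest argument by more than $e$. Put $B_0(b)=1$. Let $B_{r+1}(b)$ be the result of iterating the map $i\mapsto i+B_r(b+ei)$ exactly $b+1$ times, starting from $0$. Each $B_r$ is monotone and primitive recursive.

Consider a lexicographically descending sequence of $r$-tuples whose member at position $i\ge 0$ has entries at most $b+ei$. It has at most $B_r(b)$ members. Indeed, the first coordinate takes at most $b+1$ values. By induction on $r$, a block with constant first coordinate that starts at position $i$ has at most $B_{r-1}(b+ei)$ members. For each fixed $r$, this argument is available in $\mathrm I\Sigma_1$.

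A chain of calls passes through each strongly connected component of the call graph at most once. So $\mathrm I\Sigma_1$ proves a primitive recursive bound on the depth of the evaluation at $n$. Unfolding the schema to this depth, evaluating the expressions, proving the axioms and removing the naming inferences are primitive recursive operations on derivations. Their correctness is proved by induction on primitive recursive statements. Hence $\mathrm I\Sigma_1$ proves that every $S_n$ has an **LK**-proof, and Parsons' theorem gives 2.

*2 implies 3.* We first reason in $\mathrm I\Sigma_1$. Apply Herbrand's theorem to the proof $h(n)$, taking the equality axioms and diagram literals that it uses as additional hypotheses. This yields a propositionally unsatisfiable set of instances of the evaluated matrix, instances of equality axioms, and diagram literals. Replace by $0$ all variables and all terms headed by symbols outside $\mathcal L$. Replace by $0=0$ all atoms with predicate symbols outside $\mathcal L$.

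The equation or equivalence between a closed $\mathcal L$-expression and its unfolding follows propositionally from instances of (P1)–(P3), by induction along the unfolding. We therefore obtain a finite unsatisfiable set as in Lemma 4.1. As in Lemma 4.6, this gives $d,m$ with $\mathrm{Cert}(d,m,n)$.

By Parsons' theorem, PRA proves $\mathrm{Cert}(h_1(n),h_2(n),n)$ for suitable $h_1,h_2$. This formula is derivable by Proposition 3.3. By Theorem 4.7 and (Sub), so is the sequent $\mathrm{Cert}(h_1(n),h_2(n),n),S$. A quantifier-free cut gives $S$, and Lemma 2.6 gives a lexicographic schema.

*3 implies 1* is trivial.

Finally, the lexicographic schemata with quantifier-free cuts form a decidable set. Since one of them has the end-sequent $S$, it can be found effectively. ∎

Condition 2 does not mention schemata. So the implication from 2 to 3 also applies to input proofs in any other schematic formalism whose evaluation can be verified in PRA.

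### 5.2 Completeness of Herbrand Systems

The Herbrand systems of lexicographic schemata have primitive recursive values. With arbitrary well-founded orderings this limitation disappears.

**Theorem 5.2 (completeness).** Let $S$ be skolemized prenex, and consider proof schemata as in Definition 2.4.

1. Let $H_\alpha$ be a Herbrand set for $S_\alpha$ for each $\alpha$, all over one finite signature. There is a proof schema of $S$ with quantifier-free cuts whose Herbrand system has the values $H_\alpha$ if and only if the map $\alpha\mapsto H_\alpha$ is computable.
2. $S$ has a proof schema with quantifier-free cuts if and only if every $S_\alpha$ is valid. In particular, quantified cuts can be eliminated from every proof schema of $S$.

*Proof.* 1. The values of a Herbrand system are computed by evaluating the schema.

Conversely, include the given signature in $\mathcal L$, and fix an algorithm that computes a code of $H_n$. Let $D(z,n)$ be its output if it halts within $z$ steps, and $0$ otherwise. Let $\chi$ be primitive recursive, with $\chi(z,n)=0$ expressing the conjunction

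> the algorithm halts on $n$ within $z$ steps, and $\mathrm{Cert}(D(z,n),z,n)$.

By Lemma 4.6, for each $n$ we have $\chi(z,n)=0$ for all sufficiently large $z$. By Theorem 4.7, (Sub) and Proposition 3.3, the sequent
$$\chi(z,n)=0,\ S\tag{4}$$
is derivable.

Take an evaluator for $\chi(z,n)$ over $S$, with entry $\varepsilon(n,z)$ and exit $\kappa(n,z,v)$. Define $\kappa$ by two cases. Under $v=0$ it calls the schema for (4). Under $v>0$ it calls $\varepsilon(n,s(z))$ and weakens. The main symbol calls $\varepsilon(n,0)$.

This semi-schema is terminating. The evaluator and the schema for (4) are ranked, so an infinite chain of calls would return from $\kappa$ to $\varepsilon$ infinitely often. After the first return, Lemma 3.1 ensures that $v$ is the true value of $\chi(z,n)$ at each visit of $\kappa$. Meanwhile $n$ stays fixed and $z$ increases. Eventually $v=0$, a contradiction.

Lemma 2.6 now gives a proof schema. Its evaluation at $\alpha$ uses (4) once, with a $z$ such that $D(z,\alpha)$ codes $H_\alpha$ and is at most $z$. By Theorem 4.7, the Herbrand system has the value $H_\alpha$.

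2. If $S$ has any proof schema, then every $S_\alpha$ has an **LK**-proof and is valid. If every $S_\alpha$ is valid, Herbrand sets over the signature of $S$ can be found by proof search, and part 1 applies. ∎

### 5.3 Cyclic Proofs

We refer to [3] for the cyclic system $\mathsf{CLKID}^\omega$. We need only its soundness for *standard models*, in which the inductive predicates are the least relations closed under their productions. Let $\Phi$ be a finite set of productions that includes those for the natural number predicate $N$. Let $\Phi^\forall$ consist of these productions, written as universal sentences.

**Corollary 5.3.** Let $\Gamma\vdash\Delta$ be skolemized prenex and without defined symbols. Suppose that inductive predicates occur only positively in $\bigwedge\Gamma\to\bigvee\Delta$.

1. If $Nn,\Gamma\vdash\Delta$ has a $\mathsf{CLKID}^\omega$-proof over $\Phi$, then $\Phi^\forall,\Gamma\vdash\Delta$ has a proof schema with quantifier-free cuts.
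2. Suppose that an algorithm produces, for each $\alpha$, finitely many ground instances of the formulas of $(\Gamma\vdash\Delta)_\alpha$ over a fixed finite signature, forming a sequent true in all standard models. Then $\Phi^\forall,\Gamma\vdash\Delta$ has such a schema whose Herbrand system gives exactly these instances for $\Gamma$ and $\Delta$.

*Proof.* Suppose that a structure satisfies $\Phi^\forall$ and falsifies $(\Gamma\vdash\Delta)_\alpha$. Shrink its inductive predicates to the least relations closed under $\Phi$. By positivity the sequent remains false. The new structure is a standard model and satisfies $N\alpha$, which contradicts soundness. So Theorem 5.2(2) gives the first claim.

The same argument shows that the instantiated sequents in the second claim become valid when $\Phi^\forall$ is added. Suitable instances of $\Phi^\forall$ can be found by search, and Theorem 5.2(1) applies. ∎

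Unlike the translation in [14], the corollary allows arbitrary productions and strong quantification of induction variables. Its restriction is on the end-sequent. It does not preserve the structure of the cyclic proof, which serves only to guarantee termination.

## 6 The Binary Tree Example

We now show that Theorems 5.1 and 5.2 fail if indexed variables cannot be named, and that schematic CERES is incomplete.

### 6.1 The Statement and its Proof Schema

Let $c$ be a constant, $\ell$ and $r$ unary function symbols, and $f$ a binary function symbol. Let $\Gamma$ consist of the universal closures of
$$D_1:\quad P(w,0,x,x),$$
$$D_2:\quad P(w,v,\ell(x),y)\wedge P(w,v,r(x),z)\to P(w,s(v),x,f(y,z)).$$
The *tree sequent* is
$$S^{\mathrm{tree}}:\qquad \Gamma\vdash\exists y\,P(y,n,c,y).$$
The last three arguments of $P$ describe the construction of a binary tree. The first argument is never changed by $D_2$, but the succedent requires it to be the finished tree.

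**Proposition 6.1.** The tree sequent has a primitive recursive proof schema with one parameter and with the cut formulas
$$C(k)=\forall x\,\exists y\,\forall w\,P(w,k,x,y).$$
Its characteristic clause set at $\alpha$ consists of $D_1$, the instances of $D_2$ with $v=0,\dots,\alpha-1$, and the clause $D_3^\alpha=\neg P(y,\alpha,c,y)$.

*Proof.* The sequent $\Gamma\vdash C(0)$ follows from $D_1$ with the witness $x$.

To prove $C(k),\Gamma\vdash C(s(k))$, take an eigenvariable $x$. Apply $C(k)$ to $\ell(x)$ and $r(x)$, obtaining eigenvariables $y$ and $z$. Choose the witness $f(y,z)$, take an eigenvariable $w$, instantiate both hypotheses with $w$, and apply $D_2$. A cut with the recursive call for $\Gamma\vdash C(k)$ gives $\Gamma\vdash C(s(k))$.

Finally, $C(n)\vdash\exists y\,P(y,n,c,y)$ follows by instantiating $x$ with $c$ and $w$ with the eigenvariable $y$. One more cut gives the tree sequent.

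The characteristic clause set [2] collects the cut ancestors in the axioms, and merges them at binary inferences on ancestors of the end-sequent. The three derivations above contribute $D_1$, the instance of $D_2$ with $v=k$, and $D_3^\alpha$, respectively. ∎

Written with the call $k\leftarrow p(k)$, this is a lexicographic schema in the language of [14]. Replacing the recursion by a case split on $N$ and a bud gives a cyclic proof of $Nn,S^{\mathrm{tree}}$. Its only inductive predicate is $N$, and no variable of its case split is strongly quantified.

Define terms by
$$t_0(x)=x,\qquad t_{\alpha+1}(x)=f\big(t_\alpha(\ell(x)),\,t_\alpha(r(x))\big),$$
and put $t_\alpha=t_\alpha(c)$. Let $\mathcal M$ be the structure of all evaluated terms, with variables treated as constants and with the usual comparisons on numerals. Let $P(w,v,x,y)$ hold in $\mathcal M$ if and only if $v$ is a numeral $\beta$ and $y=t_\beta(x)$.

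Then $\mathcal M$ satisfies $\Gamma$ and the diagram, and $P(y,\alpha,c,y)$ holds only for $y=t_\alpha$. Hence **every Herbrand set for $S^{\mathrm{tree}}_\alpha$ contains the witness $t_\alpha$.**

### 6.2 The Register Number of Schematic Terms

**Definition 6.2 (register number).** A *program* is a finite sequence of instructions on initially empty registers. An instruction stores in one register a variable, a numeral, the content of a register, or a function symbol applied to contents of registers. For an evaluated term $u$, let $\mathrm{reg}(u)$ be the least number of registers of a program that stores $u$ at some moment.

**Lemma 6.3 (Paterson and Hewitt [17]).** $\mathrm{reg}(t_\alpha)\ge\alpha+1$.

*Proof.* The term $t_\alpha$ is a complete binary tree of height $\alpha$, with inner nodes labelled by $f$. The terms at its nodes are pairwise distinct. Call a node *occupied* if its term is in a register.

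Consider the first moment at which every path from the root to a leaf contains an occupied node. The last instruction occupied a node on a path that previously had none. This node is a leaf, since the term at an unoccupied inner node can only be built when both children are occupied. Each of the $\alpha$ subtrees branching off this path must contain a further occupied node. ∎

**Lemma 6.4.**

1. If $\mathrm{reg}(x\theta)\le K$ for all variables $x$, then $\mathrm{reg}(u\theta)\le\mathrm{reg}(u)+K$.
2. For every term of Definition 2.1, the register numbers of its values are bounded. This remains true if the defining equations of term symbols may contain variable expressions, as in [6], or change the numeric arguments of their recursive call.

*Proof.* For the first claim, run the program for $u$. Whenever it loads a variable $x$, compute $x\theta$ in $K$ separate registers and copy the result.

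For the second claim, use induction on the order of the defined symbols. Variable expressions and numeric terms need one register. By the first claim, it suffices to treat $\hat f(\vec x;\vec k,j)$. Let $K$ bound the register numbers of all values of the defining terms $b$ and $h$. Compute the levels of the recursion from the base upwards, keeping the previous level in one additional register and reading $z$ from it. This needs $K+1$ registers, whatever variables and numerals are loaded at each level. ∎

### 6.3 Refutations without Equality

Lemmas 6.3 and 6.4 do not yet exclude a schematic resolution refutation. A refutation could build $t_\alpha$ through many small unifiers without ever writing it down. The first argument of $P$ prevents this. We prove this for a notion of refutation that includes resolution.

**Definition 6.5 (refutation).** A *refutation* of a set of clauses is a finite sequence of quantifier-free formulas that ends in a propositionally unsatisfiable formula. Each member is an instance of a clause, a substitution instance of an earlier member, or a propositional consequence of earlier members. No equality axioms are available.

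A family of refutations is *schematic* if there are a finite set $U$ of terms as in Lemma 6.4(2) and a number $q$ with the following property. Every argument of an atom in the family has the form $u\theta_1\cdots\theta_q$, where $u$ and all $x\theta_i$ are variables or values of terms in $U$, up to renaming of variables.

The refutation schemata of [6, 12] evaluate to schematic families. Their sequents and unifiers are written with finitely many schematic terms, and a resolution step consists of substitution into the premises followed by a propositional inference. The axiom for the characteristic formula is a propositional consequence of its clauses. Note that Definition 6.5 places no restriction on how the inferences are arranged.

**Lemma 6.6.** Every refutation of $\{D_1,D_2,D_3^\alpha\}$ contains a $P$-atom whose first argument is $t_\alpha$.

*Proof.* Suppose not. In an instance of one of the three clauses, all atoms have the same first argument. Let $\mathcal A_u$ be the set of instances with first argument $u$, and let $\mathcal A=\bigcup_{u\ne t_\alpha}\mathcal A_u$. The set $\mathcal A$ is true in $\mathcal M$. We obtain a contradiction by showing that every member of the refutation follows propositionally from $\mathcal A$.

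This is clear for instances of clauses and for propositional consequences. Consider a step from $L$ to $L\theta$, where $L$ follows from $\mathcal A$. Let $W$ be the set of first arguments of the $P$-atoms of $L$.

We claim that $L$ already follows from $\bigcup_{u\in W}\mathcal A_u$. Otherwise take a valuation that satisfies this set and falsifies $L$. Change it to agree with $\mathcal M$ on all $P$-atoms whose first argument is outside $W$. The result satisfies $\mathcal A$ and still falsifies $L$, which is impossible.

Substitution preserves propositional consequence, so $L\theta$ follows from $\bigcup_{u\in W}\mathcal A_{u\theta}$. Each $u\theta$ is a first argument in $L\theta$, and hence differs from $t_\alpha$. So $L\theta$ follows from $\mathcal A$. ∎

### 6.4 Incompleteness

**Theorem 6.7.**

1. The tree sequent has no proof schema with quantifier-free cuts in which only ordinary variables are named. In particular, it has no such schema without naming.
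2. The characteristic clause sets of Proposition 6.1 have no schematic family of refutations. Hence schematic CERES with the resolution calculi of [6, 12] is incomplete, and it remains so under every extension of the recursion used to define refutations.

*Proof.* 1. Suppose that there is such a schema, with named variables $V_1,\dots,V_a$. By Lemma 6.4, some $K$ bounds the register numbers of the values of all terms in the schema. A witness in an evaluated proof has the form $u\theta_1\cdots\theta_q$. Here $u$ is such a value, and $\theta_1,\dots,\theta_q$ come from the naming inferences below it, listed from top to bottom.

For $j=q+1,q,\dots,1$, keep the terms $V_e\theta_j\cdots\theta_q$ in $a$ registers. Each step updates one of these registers. It does so by running the program for the named term in $K$ further registers, reading each $V_e$ from its register. At the end, run the program for $u$ in the same way. So every witness has register number at most $K+a$, also after its remaining variables are replaced by $0$. But $t_\alpha$ must be a witness, which contradicts Lemma 6.3 for $\alpha\ge K+a$.

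2. By Lemma 6.4, the arguments of atoms in a schematic family have bounded register number. A refutation of the characteristic clause set at $\alpha$ is also a refutation of $\{D_1,D_2,D_3^\alpha\}$. By Lemmas 6.6 and 6.3, it contains an argument of register number at least $\alpha+1$. ∎

By Proposition 6.1 and Theorem 5.1, the tree sequent does have a lexicographic schema with quantifier-free cuts. That schema uses equality, although the tree sequent contains none. Equations between names allow it to reason about $t_\alpha$ without writing it down.

This also answers the question in [14] about recovering Herbrand structures from cyclic proofs, once uninterpreted function symbols are present. For the schemata of [14] the answer is negative. Every Herbrand structure of the cyclic proof in Section 6.1 must supply the terms $t_\alpha$. No Herbrand system of those schemata does so, and schematic CERES fails on the corresponding schema. With naming, Corollary 5.3(2) gives a positive answer for every computable extraction of finite sets of instances, under the hypotheses stated there.

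## 7 Conclusion

With primitive recursive definitions and the naming of indexed variables, proof schemata of skolemized prenex sequents admit the elimination of quantified cuts. For lexicographic schemata the elimination stays within a decidable class, whose strength is described by PRA. For general point transition systems, Herbrand systems describe exactly the computable sequences of Herbrand sequents over a finite signature. The tree sequent shows that stronger recursion for proofs could not have achieved this alone.

Our elimination procedure uses arithmetization. It can reproduce prescribed Herbrand instances, but the resulting schema does not mirror the input proof, and we make no claim about efficiency. For proof analysis it would be valuable to introduce names along the structure of the given proof. We have also used the full quantifier-free part of **LK**. It remains open whether the resolution calculi of [6, 12], with their present rules, become complete when equality axioms are added to the characteristic formula.
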